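\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of dimension-free cotype for isotropic log-concave random polytope spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $N=\gamma n\gr n$ independent points from an isotropic log-concave measure on $\R^n$ and consider the norm whose unit ball is their absolute convex hull.
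We show that, outside an event of probability at most $C\gamma\exp(-c\sqrt n)$, this norm has cotype $2$ with constant at most $C\sqrt{\ln(e\gamma)}$, where $C,c>0$ are absolute constants.
This contains a theorem of Hmadi, which gives a finite cotype exponent depending on $\gamma$, and the earlier Gaussian theorem of Huang and Tikhomirov.
The proof has two steps.
A known restricted isometry estimate makes the $\ell_1$ and $\ell_2$ norms comparable on the kernel of the sample matrix.
An elementary truncation argument, which is a quantitative case of a theorem of Kislyakov and Pisier, then gives cotype $2$ for the quotient of $\ell_1^N$ by that kernel.
\end{abstract}

\section{Introduction}

Fix integers $N\gr n\gr1$, write $\gamma:=N/n$, and sample $X_1,\ldots,X_N$ independently from an isotropic log-concave probability measure $\mu$ on $\R^n$.
Almost surely the polytope
$$P_{N,n}^{\mu}:=\conv\{\pm X_1,\ldots,\pm X_N\}$$
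is the unit ball of a norm on $\R^n$. We call the resulting normed space $X_{N,n}^{\mu}$.

Huang and Tikhomirov \cite{HT26} showed that if $\mu$ is Gaussian and $\gamma$ stays in a compact subinterval of $(1,\infty)$, then with high probability $X_{N,n}^{\mu}$ satisfies a cotype inequality whose exponent and constant do not depend on $n$.
Hmadi \cite[Theorem~1.1]{Hm26} extended their argument to every isotropic log-concave $\mu$ and every $\gamma$ above an absolute constant $\gamma_0$.
With probability at least $1-C\gamma\exp(-cn^{1/4})$, that theorem gives cotype $q(\gamma)$ with constant $Ck_\gamma^{1/2}$, where
\begin{equation}\label{eq:old}
k_\gamma=\lceil C_0\gamma^{C_0}\rceil,\qquad q(\gamma)=1+(50k_\gamma)^{2(k_\gamma+1)},
\end{equation}
and $C_0\gr1$ is absolute.
Both proofs exclude copies of $\ell_\infty^k$ by a multiscale analysis of coefficient vectors and then apply the Maurey--Pisier theorem.
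Here we prove the cotype inequality directly. The argument is short and gives the exponent $2$.

\subsection{Main results}

A normed space ${\bf Y}$ has cotype $q\in[2,\infty)$ with constant $K$ if all finite families $y_1,\ldots,y_k\in{\bf Y}$ satisfy
\begin{equation}\label{eq:cotype}
\Big(\sum_{i=1}^k\|y_i\|^q\Big)^{1/q}\ls K\Big(\Exp_\sigma\Big\|\sum_{i=1}^k\sigma_iy_i\Big\|^q\Big)^{1/q},
\end{equation}
where $\Exp_\sigma$ is the average over $\sigma\in\{-1,1\}^k$.

\begin{theorem}\label{thm:cotype}
For some absolute constants $C,c>0$, all $N\gr n$ and every isotropic log-concave $\mu$ on $\R^n$, the following holds with probability at least $1-C\gamma\exp(-c\sqrt n)$: the space $X_{N,n}^{\mu}$ has cotype $2$, and hence every cotype $q\in[2,\infty)$, with constant $C\sqrt{\ln(e\gamma)}$.
\end{theorem}

Since $\ln(e\gamma)\ls\gamma\ls k_\gamma$ and $\sqrt n\gr n^{1/4}$, taking $q=q(\gamma)$ from \eqref{eq:old} recovers \cite[Theorem~1.1]{Hm26} in full.
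For bounded $\gamma$, Theorem~\ref{thm:cotype} also answers the question in \cite[Section~1.4]{HT26} of whether Gaussian polytopes have cotype $2+\varepsilon$.

The estimate for subspaces, from which the earlier papers deduce cotype, now follows from it.

\begin{theorem}\label{thm:sections}
In the setting of Theorem~\ref{thm:cotype}, and on the same event,
$$\BM(E,\ell_\infty^k)\gr c\sqrt{\frac{k}{\ln(e\gamma)}}$$
for all $1\ls k\ls n$ and all $k$-dimensional subspaces $E$ of $X_{N,n}^{\mu}$.
\end{theorem}

This contains the bound $c\gamma^{-C}k^\alpha$ of \cite[Theorem~1.2]{Hm26}, with $\alpha=1/2$.

The infinite-dimensional application, \cite[Theorem~C]{HT26} and \cite[Theorem~1.3]{Hm26}, improves from finite cotype to cotype $2$.
Let $D_{\bf X}(k)$ be the supremum of $\BM(E,F)$ over pairs of $k$-dimensional subspaces of a Banach space ${\bf X}$.
As in \cite{Hm26}, the next statement relies on the log-concave Gluskin theorem of Giannopoulos and Hmadi \cite{GH26}.

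\begin{theorem}\label{thm:space}
Let an isotropic log-concave measure $\mu_n$ on $\R^n$ be given for each $n$.
Some countable $\ell_2$-sum ${\bf X}$ of realizations of the spaces $X_{N,n}^{\mu_n}$ has cotype $2$ and satisfies $ck\ls D_{\bf X}(k)\ls k$ for all large $k$.
\end{theorem}

\subsection{Elements of the proof}

Write $A$ for the $n\times N$ matrix whose columns are the sample points, so that $X_{N,n}^{\mu}$ is isometric to $\ell_1^N/\Ker A$.
Apart from its rank, we use one property of $A$:
\begin{equation}\label{eq:kernel}
\sqrt N\,\|z\|_2\ls D\|z\|_1\qquad\text{for all }z\in\Ker A,
\end{equation}
with $D$ polynomial in $\gamma$.
Subspaces with this property go back to Kashin \cite{Ka77}.
We obtain \eqref{eq:kernel} from the restricted isometry theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT11} and the thin-shell estimate of Gu\'edon and Milman \cite{GM11}.
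Both are among the inputs of \cite{Hm26}.
Together with Hoeffding's inequality, they are the only results quoted in the proofs of Theorems~\ref{thm:cotype} and \ref{thm:sections}.

The reason to look at the kernel is classical.
Kislyakov \cite{Ki76} and Pisier \cite{Pi78} studied quotients of $L_1$ by reflexive subspaces, and it follows from their work that these quotients have cotype $2$.
Pisier \cite{Pi82} later showed that Rademacher series can be lifted from any quotient by a $B$-convex subspace.
For a recent argument that also lifts Rademacher sums from a quotient of $L_1$, see \cite{DKOS26}.
What we add is the observation that this principle applies to random polytopes, and a direct proof of the case we need with the explicit constant $5\sqrt{\ln(8D)}$.

As in \cite{HT26,Hm26}, we represent each signed sum $\sum_i\sigma_iy_i$ by a coefficient vector $\beta(\sigma)$ of least $\ell_1$ norm, and we use the fact that two representations of one vector differ by an element of $\Ker A$.
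Those papers compare $\beta(\sigma)$ with minimal representations of the individual vectors $y_i$.
We represent $y_i$ by $b_i=\Exp_\sigma[\sigma_i\beta(\sigma)]$ instead.
Then $\sum_i\sigma_ib_i$ is the linear part of $\beta$.
A scalar inequality bounds this part coordinate by coordinate, up to a small multiple of an $L_2$ norm, and \eqref{eq:kernel} lets us absorb the error.

Section~2 states the quoted results, Section~3 proves \eqref{eq:kernel}, and Section~4 contains the deterministic argument.
Section~5 deduces the three theorems.
It ends with an optional second proof of \eqref{eq:kernel}, which uses the slicing theorem and raises the probability to $1-5e^{-n}$.

\section{Background}

\subsection{Notation and definitions}

Positive absolute constants are written $C,c,C',c'$, and their values may differ between occurrences.
A random vector in $\R^n$ is isotropic log-concave if it has a log-concave density, mean zero and identity covariance.
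The Banach--Mazur distance $\BM(E,F)$ is the infimum of $\|T\|\|T^{-1}\|$ over isomorphisms $T:E\to F$.
For a real function $\varphi$ on $\{-1,1\}^k$ we put $\|\varphi\|_{L_p}:=(\Exp_\sigma|\varphi|^p)^{1/p}$. The symbol $\|\cdot\|_p$ is reserved for the $\ell_p$ norm of a vector.

If $A$ is an $n\times N$ matrix of rank $n$ and $P$ is the absolute convex hull of its columns, then the norm with unit ball $P$ is
\begin{equation}\label{eq:norm}
\|y\|_P=\min\{\|\beta\|_1:\ \beta\in\R^N,\ A\beta=y\}.
\end{equation}
Our random matrix has rank $n$ almost surely, because $\mu$ has a density.
We denote by $\delta_m$ the least $\delta\gr0$ such that
$$(1-\delta)n\|z\|_2^2\ls\|Az\|_2^2\ls(1+\delta)n\|z\|_2^2$$
whenever $z\in\R^N$ has at most $m$ non-zero coordinates.

\subsection{Probabilistic estimates}

The first estimate is \cite[Theorem~3.3]{ALPT11} with $r=K=1$, $K'=2$ and $\theta'=1/4$.
Its $\psi_1$ hypothesis holds for isotropic log-concave vectors with an absolute constant \cite[Lemma~2.5]{ALPT11}.

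\begin{theorem}[Adamczak--Litvak--Pajor--Tomczak-Jaegermann]\label{thm:rip}
Suppose that the columns $X_1,\ldots,X_N$ of $A$ are independent and isotropic log-concave in $\R^n$. For integers $1\ls m\ls n\ls N$ put
$$\rho:=\sqrt{\frac mn}\,\ln\left(\frac{eN}{m\sqrt{m/n}}\right).$$
Then, with absolute constants $C_{\mathrm{rip}},C,c>0$,
$$\Prob\Big\{\delta_m>C_{\mathrm{rip}}\rho+\frac14\Big\}\ls C\exp(-c\rho\sqrt n)+2\,\Prob\Big\{\max_{j\ls N}\Big|\frac{\|X_j\|_2^2}{n}-1\Big|\gr\frac14\Big\}.$$
\end{theorem}

The second follows from \cite[Theorem~1.1]{GM11}, applied with relative deviation $1/10$.

\begin{theorem}[Gu\'edon--Milman]\label{thm:shell}
Every isotropic log-concave vector $X$ in $\R^n$ satisfies
$$\Prob\Big\{\Big|\frac{\|X\|_2^2}{n}-1\Big|\gr\frac14\Big\}\ls C\exp(-c\sqrt n).$$
\end{theorem}

Finally, Hoeffding's inequality states that if $\sum_ia_i^2=1$, then
\begin{equation}\label{eq:hoeffding}
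\Prob_\sigma\Big\{\Big|\sum_{i=1}^ka_i\sigma_i\Big|>t\Big\}\ls2e^{-t^2/2},\qquad t\gr0.
\end{equation}

\section{The high-probability event}

The passage from restricted isometry to \eqref{eq:kernel} is standard in compressed sensing; see Kashin and Temlyakov \cite{KT07}.
It uses the block decomposition of Cand\`es, Romberg and Tao \cite{CRT06}. We give the details.

\begin{proposition}\label{prop:event}
There is an absolute constant $C_{\mathrm{ker}}\gr1$ such that the event $\Omega$ on which $A$ has rank $n$ and satisfies \eqref{eq:kernel} with $D=C_{\mathrm{ker}}\sqrt\gamma\ln(e\gamma)$ has probability at least $1-C\gamma\exp(-c\sqrt n)$.
\end{proposition}

\begin{proof}
Put $L:=\ln(e\gamma)\gr1$, and fix an absolute $a\in(0,1/2)$ so small that
$$2a\big(4+3\ln(1/a)\big)\ls\frac1{4C_{\mathrm{rip}}}.$$
We may assume $L\ls a\sqrt n$. Otherwise $e\gamma\exp(-a\sqrt n)>1$, and the assertion is empty once $C\gr e$ and $c\ls a$.

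Take $m:=\lceil a^2n/L^2\rceil$ and $u:=\sqrt{m/n}$. Then $a/L\ls u\ls2a/L<1$.
The parameter in Theorem~\ref{thm:rip} is $\rho=u(L+3\ln(1/u))$, so
$$a\ls\rho\ls\frac{2a}{L}\big(L+3\ln L+3\ln(1/a)\big)\ls\frac1{4C_{\mathrm{rip}}}.$$
Theorems~\ref{thm:rip} and \ref{thm:shell}, with a union bound over the $\gamma n$ columns, give
$$\Prob\{\delta_m>1/2\}\ls Ce^{-ca\sqrt n}+C\gamma ne^{-c\sqrt n}\ls C'\gamma e^{-c'\sqrt n}.$$

Suppose that $\delta_m\ls1/2$ and $Az=0$.
Write $z=z^{(1)}+z^{(2)}+\cdots$, where $z^{(1)}$ carries the $m$ coordinates of $z$ of largest modulus, $z^{(2)}$ the next $m$, and so on. The last block may be shorter.
Each coordinate of $z^{(r+1)}$ has modulus at most $\|z^{(r)}\|_1/m$, and therefore
$$R:=\sum_{r\gr2}\|z^{(r)}\|_2\ls\frac{\|z\|_1}{\sqrt m}.$$
From $Az^{(1)}=-\sum_{r\gr2}Az^{(r)}$ we get $\sqrt{n/2}\,\|z^{(1)}\|_2\ls\sqrt{3n/2}\,R$.
Thus $\|z\|_2\ls(1+\sqrt3)R\ls3\|z\|_1/\sqrt m$.
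Since $\sqrt{N/m}=\sqrt\gamma/u\ls\sqrt\gamma L/a$, we can take $C_{\mathrm{ker}}=3/a$.
\end{proof}

\section{The deterministic estimate}

We begin with a bound for the linear part of a scalar function on the discrete cube.
It comes from the truncation used to prove the level-one inequality for Boolean functions; see \cite{Ta96} and \cite[Section~5.4]{OD14}.

\begin{lemma}\label{lem:linear}
Let $\varphi:\{-1,1\}^k\to\R$ and $a_i:=\Exp_\sigma[\sigma_i\varphi(\sigma)]$. For every $\lambda>0$,
$$\Big(\sum_{i=1}^ka_i^2\Big)^{1/2}\ls\lambda\|\varphi\|_{L_1}+2e^{-\lambda^2/4}\|\varphi\|_{L_2}.$$
\end{lemma}

\begin{proof}
Call the left side $s$. We may assume $s>0$. Put $\xi:=s^{-1}\sum_ia_i\sigma_i$, so that $\Exp_\sigma[\varphi\xi]=s$.
By \eqref{eq:hoeffding},
$$\Exp_\sigma(|\xi|-\lambda)_+^2=\int_0^\infty2t\,\Prob_\sigma\{|\xi|>\lambda+t\}\,dt\ls4e^{-\lambda^2/2}\int_0^\infty te^{-t^2/2}\,dt=4e^{-\lambda^2/2}.$$
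Now average the inequality $\varphi\xi\ls\lambda|\varphi|+|\varphi|(|\xi|-\lambda)_+$ and apply Cauchy--Schwarz to the last term.
\end{proof}

The next proposition is the quantitative case of the Kislyakov--Pisier theorem announced in the introduction. The matrix in it is not random.

\begin{proposition}\label{prop:quotient}
Let $A$ be an $n\times N$ matrix of rank $n$ that satisfies \eqref{eq:kernel} for some $D\gr1$, and let $P$ be the absolute convex hull of its columns.
Then $(\R^n,\|\cdot\|_P)$ has cotype $2$ with constant $5\sqrt{\ln(8D)}$.
\end{proposition}

\begin{proof}
Let $y_1,\ldots,y_k\in\R^n$. For each $\sigma\in\{-1,1\}^k$, use \eqref{eq:norm} to choose $\beta(\sigma)\in\R^N$ with
$$A\beta(\sigma)=\sum_{i=1}^k\sigma_iy_i,\qquad\|\beta(\sigma)\|_1=\Big\|\sum_{i=1}^k\sigma_iy_i\Big\|_P.$$
Define
$$b_i:=\Exp_\sigma[\sigma_i\beta(\sigma)],\qquad g(\sigma):=\sum_{i=1}^k\sigma_ib_i,\qquad h(\sigma):=\beta(\sigma)-g(\sigma).$$
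By orthonormality of the signs, $Ab_i=y_i$. Hence $h(\sigma)\in\Ker A$ for every $\sigma$.
Write $b_{ij},\beta_j,g_j,h_j$ for the $j$-th coordinates of $b_i,\beta,g,h$, and set
$$M:=\big(\Exp_\sigma\|\beta\|_1^2\big)^{1/2},\qquad S:=\sum_{j=1}^N\Big(\sum_{i=1}^kb_{ij}^2\Big)^{1/2}=\sum_{j=1}^N\|g_j\|_{L_2}.$$
The number $M$ is the average on the right of \eqref{eq:cotype} for $q=2$. For the left side, \eqref{eq:norm} and the triangle inequality in $\ell_2^k$ give
$$\Big(\sum_{i=1}^k\|y_i\|_P^2\Big)^{1/2}\ls\Big(\sum_{i=1}^k\|b_i\|_1^2\Big)^{1/2}\ls S.$$
It therefore suffices to prove that $S\ls5\sqrt{\ln(8D)}\,M$.

The triangle inequality in $L_2$ gives $(\Exp_\sigma\|g\|_1^2)^{1/2}\ls S$.
Using Cauchy--Schwarz and then \eqref{eq:kernel} for each vector $h(\sigma)$, we obtain
$$\sum_{j=1}^N\|h_j\|_{L_2}\ls\big(N\,\Exp_\sigma\|h\|_2^2\big)^{1/2}\ls D\big(\Exp_\sigma\|h\|_1^2\big)^{1/2}\ls D(M+S).$$
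As $\beta=g+h$ and $D\gr1$, it follows that
$$\sum_{j=1}^N\|\beta_j\|_{L_2}\ls S+D(M+S)\ls2D(M+S).$$
Also $\sum_j\|\beta_j\|_{L_1}=\Exp_\sigma\|\beta\|_1\ls M$.
Applying Lemma~\ref{lem:linear} to each $\beta_j$ and summing over $j$ yields
$$S\ls\lambda M+4De^{-\lambda^2/4}(M+S).$$
For $\lambda:=2\sqrt{\ln(8D)}$ the coefficient of $M+S$ is $1/2$. Hence $S\ls(2\lambda+1)M\ls5\sqrt{\ln(8D)}\,M$.
\end{proof}

\section{Proofs of the main results and a complement}

\subsection{Cotype and subspaces}

\begin{proof}[Proof of Theorem~\ref{thm:cotype}]
On the event $\Omega$ of Proposition~\ref{prop:event}, Proposition~\ref{prop:quotient} gives cotype $2$ with constant
$$5\sqrt{\ln\big(8C_{\mathrm{ker}}\sqrt\gamma\ln(e\gamma)\big)}\ls C\sqrt{\ln(e\gamma)}.$$
The left side of \eqref{eq:cotype} is non-increasing in $q$ and the right side is non-decreasing, so the same constant works for every $q\gr2$.
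\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
Let $T:\ell_\infty^k\to E$ be an isomorphism and put $y_i:=Te_i$.
Each $y_i$ has norm at least $1/\|T^{-1}\|$, and each signed sum of the $y_i$ has norm at most $\|T\|$.
The cotype $2$ inequality gives $\sqrt k\ls C\sqrt{\ln(e\gamma)}\,\|T\|\|T^{-1}\|$.
\end{proof}

\subsection{The infinite-dimensional space}

We follow the construction of \cite{HT26}, now with an $\ell_2$-sum.
The additional input is \cite[Theorem~1.1]{GH26}, in the form recorded in \cite[Section~2.2]{Hm26}.
It provides absolute constants $C_{\mathrm{Gl}}\in\N$ and $c>0$ such that, for all sufficiently large $n$ and every isotropic log-concave $\mu$ on $\R^n$, two independent copies of $X_{C_{\mathrm{Gl}}n,n}^{\mu}$ are at distance at least $cn$ with probability at least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
By this result and Theorem~\ref{thm:cotype}, for every large $n$ there are realizations $E_n,F_n$ of $X_{C_{\mathrm{Gl}}n,n}^{\mu_n}$ that have cotype $2$ with an absolute constant and satisfy $\BM(E_n,F_n)\gr cn$.
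Let ${\bf X}$ be the $\ell_2$-sum of all these spaces.
Squaring \eqref{eq:cotype} with $q=2$ and adding over the summands shows that ${\bf X}$ has cotype $2$.
The subspaces $E_k,F_k$ give $D_{\bf X}(k)\gr ck$ for large $k$.
By John's theorem every $k$-dimensional normed space is within distance $\sqrt k$ of $\ell_2^k$, so $D_{\bf X}(k)\ls k$.
\end{proof}

\subsection{An exponential probability bound}

Nothing above depends on this subsection.
We give a second proof of \eqref{eq:kernel}, which replaces Theorems~\ref{thm:rip} and \ref{thm:shell} by the following two estimates.
There is an absolute $C_1\gr1$ such that, for every isotropic log-concave vector $Y$ in $\R^d$ and every $\varepsilon>0$,
\begin{equation}\label{eq:two}
\Prob\{\|Y\|_2>C_1\sqrt d\}\ls e^{-\sqrt d},\qquad\Prob\{\|Y\|_2\ls\varepsilon\sqrt d\}\ls(C_1\varepsilon)^d.
\end{equation}
The first is due to Paouris \cite[Theorem~1.1]{Pa06}.
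The second holds because the density of $Y$ is bounded by $C^d$, a standard equivalent form of the slicing theorem of Klartag and Lehec \cite{KL25}.
For Gaussian vectors both estimates are elementary, so this route gives an entirely elementary proof of \cite[Theorems~A and B]{HT26}.
The idea of translating a measure is borrowed from the usual proof of the dual Sudakov inequality \cite[Section~3.3]{LT91}.

\begin{proposition}\label{prop:exponential}
For all $N\gr n$ and every isotropic log-concave $\mu$ on $\R^n$, the matrix $A$ satisfies \eqref{eq:kernel} with $D=C\gamma$ with probability at least $1-5e^{-n}$.
Consequently, the conclusions of Theorems~\ref{thm:cotype} and \ref{thm:sections} hold with this probability, for suitable absolute constants.
\end{proposition}

\begin{proof}
As a vector in $\R^{nN}$, the matrix $A$ is isotropic log-concave.
By \eqref{eq:two}, its Hilbert--Schmidt norm satisfies $\|A\|_{\mathrm{HS}}\ls C_1\sqrt{nN}$ with probability at least $1-e^{-n}$.
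Put $\tau:=2e^2C_1^2$. Let $\mathcal B$ be the event that this norm bound holds and that some $z\in\Ker A$ has $\|z\|_1=n$ and $\|z\|_2\gr\tau\sqrt N$.
If the norm bound holds and $\mathcal B$ fails, then \eqref{eq:kernel} holds with $D=\tau\gamma$.
So it is enough to show that $\Prob(\mathcal B)\ls4e^{-n}$.

Let $\nu$ be the probability measure on $\R^N$ with density $2^{-N}e^{-\|x\|_1}$.
Fix $A$ in $\mathcal B$ and a corresponding $z$.
Since $\int\|Ax\|_2^2\,d\nu(x)=2\|A\|_{\mathrm{HS}}^2$, Markov's inequality and symmetry show that
$$V:=\{x\in\R^N:\ \|Ax\|_2\ls2C_1\sqrt{nN},\ \langle x,z\rangle\gr0\}$$
has $\nu(V)\gr1/4$. Hence $\nu(V+z)\gr e^{-\|z\|_1}\nu(V)\gr e^{-n}/4$.
Every $w\in V+z$ satisfies $\|w\|_2\gr\tau\sqrt N$ and $\|Aw\|_2\ls2C_1\sqrt{nN}$. Therefore, on $\mathcal B$,
$$\nu\Big\{w:\ \|Aw\|_2\ls\frac{2C_1}{\tau}\sqrt n\,\|w\|_2\Big\}\gr\frac{e^{-n}}4.$$
For fixed $w\neq0$, the vector $Aw/\|w\|_2$ is isotropic log-concave in $\R^n$.
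By Fubini's theorem and \eqref{eq:two}, the left side of the last display has expectation at most $(2C_1^2/\tau)^n=e^{-2n}$.
Thus $\Prob(\mathcal B)\ls4e^{-n}$.
The last assertion follows from Proposition~\ref{prop:quotient}, as in Section~5.1.
\end{proof}

\begin{remark}
In the full range covered by Proposition~\ref{prop:exponential}, the cotype $2$ constant $C\sqrt{\ln(e\gamma)}$ cannot be replaced by $o(\sqrt{\ln\gamma})$.
Let $\mu$ be uniform on $Q=[-\sqrt3,\sqrt3]^n$ and let $N=8^n$, so that $\ln(e\gamma)\ls4n$.
Each of the $2^n$ corners $\{x\in Q:\sigma_ix_i\gr\sqrt3/2\text{ for all }i\}$ has measure $4^{-n}$.
With probability at least $1-2^n\exp(-2^n)$, every corner contains a sample point.
Comparing support functions then gives $\frac12Q\subset P_{N,n}^{\mu}\subset Q$.
Testing \eqref{eq:cotype} on the coordinate vectors shows that the cotype $2$ constant is at least $\sqrt n/2\gr\frac14\sqrt{\ln(e\gamma)}$.
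\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem{ALPT11}
R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann,
\textit{Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling},
Constr. Approx. \textbf{34} (2011), 61--88. Statements are numbered as in arXiv:0904.4723.

\bibitem{CRT06}
E. J. Cand\`es, J. Romberg and T. Tao,
\textit{Stable signal recovery from incomplete and inaccurate measurements},
Comm. Pure Appl. Math. \textbf{59} (2006), 1207--1223.

\bibitem{DKOS26}
S. Dilworth, D. Kutzarova, M. Ostrovskii and T. Speckhofer,
\textit{Quotients of $L_1$ by subsequences of the Haar system have cotype 2},
arXiv:2609.31542.

\bibitem{GH26}
A. Giannopoulos and A. Hmadi,
\textit{Banach--Mazur distances and basis constants of isotropic log-concave random spaces},
arXiv:2604.12692.

\bibitem{GM11}
O. Gu\'edon and E. Milman,
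\textit{Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures},
Geom. Funct. Anal. \textbf{21} (2011), 1043--1068.

\bibitem{Hm26}
A. Hmadi,
\textit{Dimension-free cotype for isotropic log-concave random polytope spaces},
arXiv preprint, July 2026.

\bibitem{HT26}
H. Huang and K. Tikhomirov,
\textit{Cotype of random polytopes},
arXiv:2603.04749.

\bibitem{Ka77}
B. S. Kashin,
\textit{Diameters of some finite-dimensional sets and classes of smooth functions},
Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41} (1977), 334--351.

\bibitem{KT07}
B. S. Kashin and V. N. Temlyakov,
\textit{A remark on compressed sensing},
Math. Notes \textbf{82} (2007), 748--755.

\bibitem{Ki76}
S. V. Kislyakov,
\textit{Spaces with a ``small'' annihilator},
Zap. Nauchn. Sem. Leningrad. Otdel. Mat. Inst. Steklov. (LOMI) \textbf{65} (1976), 192--195.

\bibitem{KL25}
B. Klartag and J. Lehec,
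\textit{Affirmative resolution of Bourgain's slicing problem using Guan's bound},
Geom. Funct. Anal. \textbf{35} (2025); arXiv:2412.15044.

\bibitem{LT91}
M. Ledoux and M. Talagrand,
\textit{Probability in Banach Spaces},
Springer, Berlin, 1991.

\bibitem{OD14}
R. O'Donnell,
\textit{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem{Pa06}
G. Paouris,
\textit{Concentration of mass on convex bodies},
Geom. Funct. Anal. \textbf{16} (2006), 1021--1049.

\bibitem{Pi78}
G. Pisier,
\textit{Une nouvelle classe d'espaces de Banach v\'erifiant le th\'eor\`eme de Grothendieck},
Ann. Inst. Fourier (Grenoble) \textbf{28} (1978), no.~1, 69--90.

\bibitem{Pi82}
G. Pisier,
\textit{Quotients of Banach spaces of cotype $q$},
Proc. Amer. Math. Soc. \textbf{85} (1982), 32--36.

\bibitem{Ta96}
M. Talagrand,
\textit{How much are increasing sets positively correlated?},
Combinatorica \textbf{16} (1996), 243--258.

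\end{thebibliography}

\end{document}
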